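# THE NUMBER OF EFFICIENT PATHS IN A GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directed graph with $n$ vertices may have more than $(n-2)!$ elementary paths between two given vertices. We ask how many of them can be efficient, and pairwise non-equivalent, when $k\ge2$ sums of non-negative weights are minimized. For graphs without parallel arcs, the maximum is shown to lie between $(\min(k,n)/17)^{n-2}$ and $(1000\min(k,n))^n$. For the MINSUM-MINSUM problem it is thus single-exponential, whatever the size of the weights, and its base is shown to exceed $3.14$. It follows that the classical labelling algorithm needs $k^{O(n)}$ operations. Under the exponential time hypothesis, this is optimal for the constrained path problem up to the constant in the exponent.

## 1. INTRODUCTION

When routes in a network are compared on several criteria, such as length, cost and risk, the efficient ones are usually computed by a labelling algorithm. The work needed depends on how many there are. P. Hansen [9] showed that with two additive criteria a graph with $n$ vertices can have $2^{(n-1)/2}$ non-equivalent efficient paths. His graphs are circuit-free, and a circuit-free graph has at most $2^{n-2}$ paths between two vertices. A graph with circuits may have factorially many, since the same vertices can be visited in different orders. How many of these orders can be efficient at once?

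For related problems the trivial bound is attained. With two criteria all spanning trees of a complete graph can be efficient, see H.W. Hamacher and G. Ruhe [8]; V.A. Emelichev and V.A. Perepelitsa [5] study such questions more generally. For paths, better bounds are known under further restrictions. Some depend on the range of values of the criteria, see [9] and C. Bazgan, F. Jamain and D. Vanderpooten [1]. Others require randomly perturbed weights, see R. Beier, H. Röglin and B. Vöcking [2]. With two criteria, the efficient weight vectors which are extreme points of the convex hull number $n^{\Theta(\log n)}$ in the worst case, by results of D. Gusfield [7] and P.J. Carstensen [3].

The closest work is that of A. Ensor and F. Lillo [6]. They consider multigraphs in which each arc contributes to exactly one of the $k$ criteria, and prove the sharp bound $k^{n-1}$. They point out that their proof does not adapt readily to general weight vectors, and remark that their result fails for such vectors, even without parallel arcs. For general weights we know of no earlier bound of the form $n^{o(n)}$, even for $k=2$.

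We show here that, without parallel arcs, $k^n$ is still the right order for $k\le n$, up to a constant factor in the base. Definitions and a summary are given in section 2. Graphs with many efficient paths are built in section 3. The upper bound, which is the main result, is proved in section 4. Its consequences for exact algorithms are the subject of section 5, and section 6 lists some open questions.

## 2. PATH PROBLEMS WITH $k$ CRITERIA

Throughout, $G=(X,U)$ is a directed graph without loops or parallel arcs; two opposite arcs are allowed. It has $n$ vertices and $m$ arcs, an initial vertex $x_1$ and a terminal vertex $x_n$. Each arc $a$ has a *weight* $w(a)$, a vector of $k\ge2$ non-negative real numbers. Vectors are compared componentwise.

A path may repeat vertices, and is *elementary* if it does not. Its weight $w(L)$ is the sum of the weights of its arcs. A single vertex is a path of weight $0$. Every path contains an elementary path with the same ends and no greater weight.

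Let $L$ and $R$ be paths with the same ends. They are *equivalent* if $w(R)=w(L)$, and $R$ *dominates* $L$ if $w(R)\le w(L)$ and $w(R)\ne w(L)$. A path is *efficient* if no path dominates it. As in [9], a *minimal complete set* consists of one path from each equivalence class of efficient paths from $x_1$ to $x_n$. Finding such a set for $k=2$ is the MINSUM-MINSUM problem.

Let $N_k(n)$ be the largest size of a minimal complete set, over all graphs with $n$ vertices and all weights. Table 1 summarizes the bounds obtained below. In its last line one or both sums are maximized over elementary paths.

| Criteria | Lower bound | Upper bound |
|---|---|---|
| MINSUM-MINSUM | $\frac12\,31^{\lfloor (n-2)/3\rfloor}$ | $2000^n$ |
| MINSUM-MINSUM, undirected graphs | $\frac12\,(3^{n-2}+1)$ | $2000^n$ |
| $k$ criteria of type MINSUM | $(\min(k,n)/17)^{n-2}$ | $(1000\min(k,n))^n$ |
| MAXSUM-MINSUM, MAXSUM-MAXSUM | $(n-2)!$ | $e\,(n-2)!$ |

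Table 1. Worst-case size of a minimal complete set, $n\ge3$.

The upper bounds for MINSUM criteria also hold with negative weights, provided no circuit is negative for any criterion. Indeed, the usual vertex potentials then make all weights non-negative, and they shift all paths from $x_1$ to $x_n$ by the same vector.

## 3. GRAPHS WITH MANY EFFICIENT PATHS

Like the example of [9], the constructions of this section trade one criterion against another at widely separated scales. The gain comes from circuits. Let $s_G(x,y)$ be the number of distinct weights of efficient paths from $x$ to $y$, so that $s_G(x,x)=1$. Put $S(G)=\sum_{x,y\in X}s_G(x,y)$.

**Lemma 1.** *Let $G_1$ and $G_2$ have integer weights and disjoint vertex sets $X_1$ and $X_2$. There is a graph $G$ on $X_1\cup X_2$ with integer weights, their* join, *such that $s_G(x,y)\ge s_{G_i}(x,y)$ for $x,y\in X_i$, and*
$$s_G(x,y)\ \ge\ \sum_{u\in X_1}s_{G_1}(x,u)\cdot\sum_{z\in X_2}s_{G_2}(z,y)\qquad(x\in X_1,\ y\in X_2),$$
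*and likewise with the indices 1 and 2 exchanged. In particular*
$$2S(G)+1\ \ge\ (2S(G_1)+1)(2S(G_2)+1).\tag{1}$$

*Proof.* Multiply the weights of $G_1$ by an integer $D$ larger than the sum of all weight components in $G_2$. Then let $M$ be an integer larger than the sum of all weight components in both graphs. Number the pairs $(u,z)\in X_1\times X_2$ from $1$ to $p$. For the $j$-th pair add the arcs $(u,z)$ and $(z,u)$, both of weight
$$M\cdot(j,\ p+1-j,\ 0,\dots,0).$$
A path using a new arc has first component at least $M$. It cannot dominate an elementary path of $G_i$, which gives the first assertion.

Now let $L$ consist of an elementary efficient path $L_1$ of $G_1$, the $j$-th new arc from $X_1$ to $X_2$, and an elementary efficient path $L_2$ of $G_2$. Let $R$ have the same ends as $L$, with $w(R)\le w(L)$. The first two components of $w(L)$ add up to less than $2M(p+1)$, so $R$ uses exactly one new arc, say the $j'$-th. The first component gives $j'\le j$ and the second gives $j'\ge j$.

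Let $R_1$ and $R_2$ be the parts of $R$ in $G_1$ and $G_2$. The components of $w(R_1)$ and $w(L_1)$ are multiples of $D$, and those of $w(L_2)$ are less than $D$. Hence $w(R_1)\le w(L_1)$, and equality holds since $L_1$ is efficient. Then $w(R_2)\le w(L_2)$, again with equality. So $L$ is efficient, and among these paths with given ends the weight determines $j$, $w(L_1)$ and $w(L_2)$. Paths from $X_2$ to $X_1$ are treated in the same way.

Summation gives $S(G)\ge S(G_1)+S(G_2)+2S(G_1)S(G_2)$, which is (1). ∎

**Theorem 1.** *Let $n\ge3$ and $k\ge2$. Then*

*a) $N_k(n)\ge(3^{n-2}+1)/2$, even for undirected graphs;*

*b) $N_k(n)\ge\frac12\,31^{\lfloor(n-2)/3\rfloor}$;*

*c) $N_k(n)\ge(\min(k,n)/17)^{n-2}$.*

*Proof.* Let $H$ have $\nu=n-2$ vertices and integer weights. Join it with the single vertex $x_1$. By lemma 1, the resulting graph $H'$ satisfies $\sum_y s_{H'}(x_1,y)\ge1+S(H)$. Joining $H'$ with the single vertex $x_n$ then shows that
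$$N_k(n)\ge 1+S(H).$$
It remains to choose $H$. Weight components which are not mentioned are zero.

a) Join $\nu$ single vertices in succession. By (1), $2S(H)+1\ge3^\nu$. All arcs come in opposite pairs of equal weight, so the final graph is undirected.

b) On three vertices, give weight $(1,0)$ to the arcs of a circuit of length three and weight $(0,1)$ to the opposite arcs. Each ordered pair of distinct vertices has two non-equivalent efficient paths, so $S=15$ and $2S+1=31$. Join $\lfloor\nu/3\rfloor$ such triangles and the remaining single vertices, and apply (1).

c) Let $b\le k/2$ and take the complete directed graph on $y_1,\dots,y_b$. Give the arc $(y_i,y_j)$ the value $j$ in component $2i-1$ and the value $b+1-j$ in component $2i$. Suppose that $L$ is elementary, $R$ has the same ends, and $w(R)\le w(L)$. Then $R$ can leave $y_i$ only if $L$ does, and only by the same arc. Thus $R=L$, and $S\ge b!$.

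Split the $\nu$ vertices into $g=\lceil\nu/\lfloor k/2\rfloor\rceil$ groups of sizes $b_1,\dots,b_g\le k/2$, and join the corresponding graphs. Then
$$S(H)\ge b_1!\cdots b_g!\ge\nu!/g^\nu\ge(\nu/eg)^\nu .$$
If $g=1$, then $\nu/g\ge n/3$. Otherwise $\nu/g\ge\lfloor k/2\rfloor/2\ge k/6$. As $6e<17$, the bound follows. ∎

*Example.* Give the edges $x_1x_2$, $x_1x_3$, $x_1x_4$, $x_2x_3$, $x_2x_4$, $x_3x_4$ the weights $(0,2)$, $(2,0)$, $(4,4)$, $(1,1)$, $(0,4)$, $(4,0)$. The five elementary paths from $x_1$ to $x_4$ have weights $(0,6)$, $(3,5)$, $(4,4)$, $(5,3)$, $(6,0)$, so all are efficient. A circuit-free graph on four vertices has at most four such paths.

The last line of table 1 follows from the standard argument used for spanning trees. Number the arcs of the complete directed graph from $1$ to $m$, and give the $j$-th arc the length $2^j$. Distinct elementary paths then have distinct lengths. If costs equal lengths, all these paths are efficient for MAXSUM-MINSUM. If the $j$-th arc costs $2^m-2^j$, the $(n-2)!$ Hamiltonian paths from $x_1$ to $x_n$ maximize length plus cost, so they are efficient for MAXSUM-MAXSUM. The upper bound counts all elementary paths.

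## 4. A SINGLE-EXPONENTIAL UPPER BOUND

Until the last paragraph of the proof of theorem 2, we assume that no arc has weight $0$. Efficient paths are then elementary. Fix a set $Y$ of $h$ vertices, and let $L=(v_0,\dots,v_{h-1})$ be an efficient path with vertex set $Y$. We describe $L$ by a short code.

The idea is to cut $L$ into blocks and record $O(k)$ items for each block. These items leave every vertex with only *two* possible blocks, however many blocks there are. That makes it cheap to record the items for blocks of half the size, and so on down to blocks of size $O(k)$. For most vertices, the choice between the two possibilities is paid for only once, at the end.

The first lemma, a form of Carathéodory's theorem, describes the weight of a subpath within a constant factor by a few arcs and small integers.

**Lemma 2.** *Let $K$ be a subpath of $L$ with $p\ge1$ arcs. There are a set $F$ of at most $k$ arcs of $K$ and positive integers $m_a$, $a\in F$, of sum at most $2p$, such that $V=\frac14\sum_{a\in F}m_aw(a)$ satisfies*
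$$w(K)/4\le V\le w(K)/2.\tag{2}$$

*Proof.* Minimize $\sum\mu_a$ subject to $\sum\mu_aw(a)=w(K)$ and $\mu\ge0$, where $a$ ranges over the arcs of $K$. The vector of ones is feasible. So a basic optimal solution has sum at most $p$, and its support $F$ has at most $k$ elements. Put $m_a=\lceil\mu_a\rceil$ for $a\in F$. Then $\sum m_a\le p+|F|\le2p$, and
$$w(K)\le 4V\le w(K)+\sum_{a\in F}w(a)\le2w(K).\qquad∎$$

For a vector $V\ge0$ and a vertex $u$, put
$$\mathrm{In}(u,V)=\{x\in Y:\text{ some path of }G\text{ from }x\text{ to }u\text{ has weight}\le V\},$$
$$\mathrm{Out}(u,V)=\{x\in Y:\text{ some path of }G\text{ from }u\text{ to }x\text{ has weight}\le V\}.$$
These sets do not depend on the order of the vertices in $L$.

**Lemma 3.** *Let $K$ be a subpath of $L$ and let $V$ satisfy (2). There are sets $Z^-$ and $Z^+$ of vertices of $K$, each of size at most $3k+1$, such that*
$$A=\bigcup_{z\in Z^-}\mathrm{In}(z,V)\qquad\text{and}\qquad B=\bigcup_{z\in Z^+}\mathrm{Out}(z,V)$$
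*have the following properties:*

*(i) every vertex of $K$ lies in $A\cup B$;*

*(ii) no vertex of $A$ comes before $K$ on $L$;*

*(iii) no vertex of $B$ comes after $K$ on $L$.*

*Proof.* Call a vertex $u$ of $K$ *sheltered* if no vertex of $\mathrm{In}(u,V)$ comes before $K$, and *exposed* otherwise.

If $u$ is exposed, no vertex of $\mathrm{Out}(u,V)$ comes after $K$. For otherwise there are vertices $x$ before $K$ and $y$ after $K$, joined through $u$ by a path of weight at most $2V\le w(K)$. The part of $L$ from $x$ to $y$ contains $K$ and further arcs of non-zero weight. Replacing it by the path through $u$ gives a path which dominates $L$, a contradiction.

Next cut $K$ into *pieces*. The first piece is the longest initial subpath of $K$ of weight at most $V$; it may be a single vertex. Delete it together with the following arc, and repeat. Every piece but the last, taken with its following arc, has weight greater than $V_r\ge w_r(K)/4$ in some component $r$. These extended pieces have no arc in common, so each $r$ serves at most three times. Hence there are at most $3k+1$ pieces.

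From each piece put the last sheltered vertex, if any, into $Z^-$, and the first exposed vertex, if any, into $Z^+$. Then (ii) and (iii) hold. Since a piece has weight at most $V$, its sheltered vertices lie in $\mathrm{In}(z,V)$, where $z$ is the last of them. Likewise its exposed vertices lie in $\mathrm{Out}(z',V)$, where $z'$ is the first of them. This proves (i). ∎

We now define the code. Put $\ell=160k$. For $x=v_p$ and $i\ge0$ let
$$\rho(x)=p\bmod\ell,\qquad\beta_i(x)=\lfloor p/(2^i\ell)\rfloor .$$
The vertices with $\beta_i(x)=j$ form a subpath, *block $j$ of level $i$*. Let $I\ge0$ be the least integer with $2^I\ell\ge h$. Level $I$ has a single block, and we put $f_I(x)=g_I(x)=0$ for all $x\in Y$.

Consider a level $i<I$, with blocks $0,\dots,J$, where $1\le J<h/(2^i\ell)$. For $0<j<J$, apply lemmas 2 and 3 to block $j$. This gives a set $F_j$ of arcs with their integers $m_a$, a vector $V_j$, and sets $Z_j^-$, $Z_j^+$, $A_j$, $B_j$. For the two end blocks put $A_0=B_J=Y$ and $B_0=A_J=\emptyset$. Properties (i) to (iii) then hold for every block. Define
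$$f_i(x)=\max\{j:x\in A_j\},\qquad g_i(x)=\min\{j:x\in B_j\}.\tag{3}$$
By (ii) and (iii), $f_i(x)\le\beta_i(x)\le g_i(x)$. By (i), one of these inequalities is an equality. Therefore
$$\beta_i(x)\in\{f_i(x),\,g_i(x)\}\qquad(x\in Y,\ 0\le i\le I).\tag{4}$$

For $i<I$, the *address* of $x$ at level $i$ has two parts. The first is a bit which selects $\beta_{i+1}(x)$ from the pair $(f_{i+1}(x),g_{i+1}(x))$. The second is the number $\beta_0(x)\bmod2^{i+1}$. There are $2^{i+2}$ possible addresses. The position of $x$ on $L$ is
$$\ell\,\bigl(2^{i+1}\beta_{i+1}(x)+(\beta_0(x)\bmod2^{i+1})\bigr)+\rho(x).\tag{5}$$

The *table* $T_i$ is the set of the following entries:

- A triple (vertex, address, role) for each member of a set $Z_j^-$, each member of a set $Z_j^+$, each tail of an arc of a set $F_j$, and each head of such an arc. The role says which of these four cases is meant; a vertex may appear with several roles.
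- The partial sums of the integers $m_a$, with the arcs of $\bigcup_jF_j$ taken in their order on $L$.

The *code* of $L$ consists of the function $\rho$, the tables $T_0,\dots,T_{I-1}$, and one *final bit* for each $x\in Y$, which selects $\beta_0(x)$ from $(f_0(x),g_0(x))$. Given $G$, $w$ and $Y$, the path is recovered as follows.

**ALGORITHM 1: DECODING.**

a) *Initialisation.* Set $f_I=g_I=0$. For $i=I-1,\dots,0$ perform b) and c).

b) *Reading a table.* From $\rho$, $f_{i+1}$, $g_{i+1}$ and the addresses, compute by (5) the position of every vertex listed in $T_i$. The positions and roles give the sets $Z_j^-$ and $Z_j^+$. Pair each tail with the listed vertex in the next position, which gives the arcs of the sets $F_j$ in order. Sort the partial sums and take differences, starting from $0$, to obtain the $m_a$.

c) *Computing two candidates for each vertex.* Compute the vectors $V_j$, then the sets $A_j$ and $B_j$, then $f_i$ and $g_i$ by (3).

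d) *Output.* Obtain $\beta_0$ from $f_0$, $g_0$ and the final bits. Place each $x\in Y$ at position $\ell\beta_0(x)+\rho(x)$.

**Theorem 2.** *Let $k\ge2$. If no arc has weight $0$, at most $(960k)^h$ efficient paths have a given set of $h$ vertices as their vertex set. For arbitrary non-negative weights, a minimal complete set has at most $(1000\min(k,n))^n$ paths.*

*Proof.* By (4), addresses and final bits exist, so every efficient path with vertex set $Y$ has a code. Downward induction on $i$ shows that algorithm 1 recovers the functions $f_i$ and $g_i$ used to build that code; here we use that an arc is determined by its ends. The algorithm therefore outputs the path, and it suffices to count codes.

There are at most $\ell^h$ functions $\rho$ and $2^h$ choices of final bits.

By lemma 2, the partial sums in $T_i$ lie in $\{1,\dots,2h\}$. So $T_i$ is a subset of a set which does not depend on $L$ and whose size is
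$$4\cdot2^{i+2}h+2h\ \le\ u_i:=18\cdot2^ih .$$
Each block other than the two end blocks contributes at most $2(3k+1)+2k+k\le10k$ entries. Hence
$$|T_i|\ \le\ \frac{10k\,h}{2^i\ell}\ =\ \frac{h}{16\cdot2^i}\ =:\ t_i .$$
For real $t$ with $0<t\le u$, a set of size at most $u$ has at most $(eu/t)^t$ subsets of size at most $t$, because
$$(t/u)^t\sum_{j\le t}\binom uj\le(1+t/u)^u\le e^t.$$
There are thus at most $(288e\cdot4^i)^{t_i}$ possible tables $T_i$. Both $\sum_{i\ge0}t_i$ and $\sum_{i\ge0}i\,t_i$ equal $h/8$. So the number of sequences of tables is at most $(1152e)^{h/8}<3^h$, and the number of codes is at most $(6\ell)^h=(960k)^h$.

Summing over $Y$, there are at most $(1+960k)^n\le(1000k)^n$ efficient paths.

Finally, allow arcs of weight $0$ and consider a minimal complete set. Replace each of its paths by an equivalent one with fewest arcs, and add $\varepsilon>0$ to every component of every arc. Suppose that one of these paths $L$ is now dominated by a path $R$, which may be taken elementary. There are finitely many elementary paths, so for small $\varepsilon$ this implies $w(R)\le w(L)$ for the original weights. Then $R$ was equivalent to $L$ and has fewer arcs, a contradiction. All paths of the set thus remain efficient, and there are at most $(1000k)^n$ of them. Being elementary, they also number at most $n^n$, which covers the case $k>n$. ∎

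## 5. EXACT ALGORITHMS

The following algorithm is due to Hansen [9] for two criteria and to E.Q.V. Martins [11] in general. It is stated in a form which discards equivalent paths. A label is a vertex with a weight vector; pointers for recovering the paths are understood.

**ALGORITHM 2: LABELLING.**

a) *Initialisation.* Create the temporary label $(x_1,0)$.

b) *Selection.* If no temporary label is left, stop. Otherwise remove a temporary label $(x,\lambda)$ with $\lambda$ lexicographically smallest. If there is a permanent label $(x,\lambda')$ with $\lambda'\le\lambda$, repeat b).

c) *Extension.* Make $(x,\lambda)$ permanent. For each arc $(x,y)$ create the temporary label $(y,\lambda+w(x,y))$. Return to b).

**Theorem 3.** *For arbitrary non-negative real weights, algorithm 2 finds a minimal complete set in $k^{O(n)}$ operations, additions and comparisons of reals counting as one operation each. For $k=2$, $O(mn\,2000^n)$ operations suffice.*

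*Proof.* We first recall why the algorithm is correct. Labels are selected in non-decreasing lexicographic order, so the permanent vectors at a vertex are pairwise incomparable. They belong to elementary paths, so the algorithm stops. By induction on the number of arcs, the weight of every path from $x_1$ to $x$ is at least some permanent vector at $x$. The permanent vectors at $x$ are therefore exactly the weights of the efficient paths from $x_1$ to $x$.

By theorem 2, each vertex receives at most $N=(1000k)^n$ permanent labels. So at most $mN+1$ labels are created. With a heap, each costs $O(k\log(mN))$ operations, plus $O(kN)$ for the test in b). The total is $k^{O(n)}$. For $k=2$ the test need only use the latest permanent label at $x$, which has the smallest second component. The total is then $O(mN\log(mN))$. ∎

The *$k$-constrained path problem* is the following: given non-negative integer weights and a vector $C$, written in binary, decide whether some path $L$ from $x_1$ to $x_n$ has $w(L)\le C$. By theorem 3, it can be solved in time $k^{O(n)}$ times a polynomial in the input length.

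For the converse we assume the *exponential time hypothesis*: for some $\alpha>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\alpha v})$. The sparsification lemma of R. Impagliazzo, R. Paturi and F. Zane [10], with the textbook reduction from 3-SAT, has the following well-known consequence. There is an $\eta>0$ such that SUBSET SUM with $q$ non-negative integers cannot be solved in time $2^{\eta q}$ times a polynomial in the input length.

**Theorem 4.** *Under the exponential time hypothesis there is a $\delta>0$ such that, for no fixed $k\ge2$, can the $k$-constrained path problem be solved in time $k^{\delta n}$ times a polynomial in the input length.*

*Proof.* Put $p_0=\lceil4/\eta\rceil$, $k_0=2^{p_0+1}+2$ and $\delta=\min\{\eta/16,\ \eta/(2\log_2k_0)\}$. Suppose that such an algorithm exists for some $k$. Consider $q$ integers of total $Q$ and a target $T$ with $0\le T\le Q$. Polynomial factors are omitted from running times, and weight components which are not mentioned are zero.

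If $k<k_0$, use a chain of $q$ triangles, with $n=2q+1$. The triangle of an integer $d$ offers two routes, of weights $(d,0)$ and $(0,d)$. With $C=(T,Q-T)$, SUBSET SUM is solved in time $O(k_0^{2\delta q})\le O(2^{\eta q})$, a contradiction.

If $k\ge k_0$, let $p\ge p_0$ be largest with $2^{p+1}+2\le k$. Put $b=2^p$, so that $2b+2\le k\le2^{4p}$. After adding fewer than $bp$ zeros, we may assume $q=gbp$. Split the integers into groups of size $p$, indexed by the pairs $(j,i)$ with $1\le j\le g$ and $1\le i\le b$. Number the $b$ subsets of each group, and let $\sigma(j,i,\gamma)$ be the sum of the $\gamma$-th subset of group $(j,i)$.

The graph consists of $g$ stages in series. Stage $j$ has vertices $y_{j,0},\dots,y_{j,b}$ and *connectors* $z_{j,1},\dots,z_{j,b}$, with $y_{j,b}=y_{j+1,0}$. We take $x_1=y_{1,0}$ and $x_n=y_{g,b}$, and have $n=2gb+1=2q/p+1$. Give each connector a colour $\gamma(j,c)\in\{1,\dots,b\}$, non-decreasing in $c$. There are at most $\binom{2b-1}{b}^g\le2^n$ such colourings, and we build one instance for each.

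Put $M=b+1$. For all $1\le i,c\le b$, stage $j$ has the following two arcs, where $\sigma=\sigma(j,i,\gamma(j,c))$.

| Arc | Components $2c-1,\ 2c$ | Components $2b+1,\ 2b+2$ |
|---|---|---|
| $(y_{j,i-1},\,z_{j,c})$ | $M^j\,(i,\ b-i)$ | $(\sigma,\ Q-\sigma)$ |
| $(z_{j,c},\,y_{j,i})$ | $M^j\,(b-i,\ i)$ | $(0,0)$ |

Table 2. Weights in the proof of theorem 4.

The first $2b$ components of $C$ are $b(M+\dots+M^g)$, and the next two are $T$ and $gbQ-T$.

Let $L$ be an elementary path from $x_1$ to $x_n$ with $w(L)\le C$. A passage $(y_{j,i-1},z_{j,c},y_{j,i'})$ contributes $M^j(b+i-i',\ b-i+i')$ to components $2c-1$ and $2c$. If $i\ne i'$, one of these two numbers is at least $M^{j+1}$, which exceeds $b(M+\dots+M^j)$. So every passage in stage $g$ has $i=i'$. Hence $L$ makes $b$ passages in that stage and uses each of its connectors once. This leaves $b(M+\dots+M^{g-1})$ in each of the first $2b$ components, and the argument repeats for the stages $g-1,\dots,1$.

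Thus $L$ selects one subset from each group. If $\tau$ is the total of these subsets, components $2b+1$ and $2b+2$ of $w(L)$ are $\tau$ and $gbQ-\tau$. Hence $\tau=T$.

Conversely, a solution of SUBSET SUM selects one subset from each group. Sorting the numbers of the selected subsets within each stage gives a colouring. Visiting the connectors in the matching order gives a path of weight $C$.

SUBSET SUM is therefore solved in time
$$2^nk^{\delta n}=O\bigl(2^{2q/p+8\delta q}\bigr)\le O(2^{\eta q}),$$
again a contradiction. ∎

The device of trying all colour multiplicities, which turns a choice of values into a choice of permutation, is borrowed from the lower bound of M. Cygan et al. [4] for subgraph isomorphism.

## 6. CONCLUSIONS

The three problems shown to be intractable in [9] are not equally so. When a sum is maximized over elementary paths, a constant fraction of all these paths in a complete graph can be efficient. When a fixed number of non-negative sums are minimized, a minimal complete set has single-exponential size. Circuits do raise the base, from at most $2$ to more than $3.14$ for two criteria. But $n^{\Omega(n)}$ non-equivalent efficient paths require $n^{\Omega(1)}$ criteria.

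The constant of theorem 2 has not been optimized. For two criteria it improves on the factorial bound only for graphs with several thousand vertices, and the true base, between $31^{1/3}$ and $2000$, remains to be found. It would also be of interest to know whether the base $3$ is exact for undirected graphs, and whether the constrained path problem with two criteria can be solved in time $2^n$, up to a polynomial factor, on graphs with circuits.
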